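# Dual-Tree Borůvka on a Cover Tree: A Short Runtime Analysis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

March, Ram and Gray stated that their DualTreeBoruvka algorithm, run on a cover tree, finds the minimum spanning tree of $N$ points with distinct pairwise distances in time $O(\max\{c^6,c_p^2c_l^2\}\,c^{10}N\log N\,\alpha(N))$. Here $c$, $c_p$ and $c_l$ are the expansion, cluster expansion and linkage expansion constants of the data. The published proof is known to have a gap. Under the same assumptions, we give a short proof of the stronger bound $O(\max\{c^{12},c^8c_l^2\}\,N\log N\,\alpha(N))$. The algorithm is theirs, run on the explicit cover tree, with one comparison made non-strict so that edges are recorded. The proof counts pairs of tree nodes using two elementary estimates. Our analysis of the traversal needs neither a bound on the depth of the tree nor the constant $c_p$.

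## 1. INTRODUCTION

We give a short runtime analysis of the DualTreeBoruvka algorithm of March, Ram and Gray [10]. Its input is a set $S$ of $N\ge2$ points in a metric space, for example $\mathbb R^d$. Its output is the minimum spanning tree (MST) of the complete graph on $S$, weighted by distance. As in [10], we assume throughout that pairwise distances are distinct and that each takes constant time to evaluate.

**Adaptive Analysis.** The main theorem of [10] (Theorem 5.1 there) bounds the running time on a cover tree by

$$O\big(\max\{c^6,c_p^2c_l^2\}\cdot c^{10}\,N\log N\,\alpha(N)\big),\tag{1}$$

where $c,c_p,c_l$ are parameters of the data and $\alpha$ is the inverse Ackermann function. The argument there combines a width bound, a depth bound, a packing estimate, a count of nearby components, and a count of points in each component. Its estimate of the number of recursive calls is incorrect [5, Section 4.2], and we know of no earlier complete proof of (1).

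**Our Contribution.** We prove the bound

$$O\big(\max\{c^{12},c^8c_l^2\}\,N\log N\,\alpha(N)\big),\tag{2}$$

which implies (1). Besides the usual packing estimate, the proof has two ideas.

- **Count a whole ball.** If the nearest point outside the component of $p$ is at distance $\delta$, then at most $c^4c_l$ points lie within $4\delta$ of $p$. This removes the need to count components.
- **Count pairs of nodes.** Each pair of a query node and a reference node is charged to one of its two members when it first appears. This removes the need to count levels.

We rely on two outside results, both for auxiliary tasks that [10] also handles by citation: building the cover tree and maintaining disjoint sets. Everything about the traversal is proved here.

**Paper Outline.** Section 2 discusses earlier work and Section 3 defines the parameters. Section 4 states the algorithm, explains the one comparison we change, and proves correctness. Section 5 proves (2), and Section 6 concludes.

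## 2. RELATED WORK

**Borůvka's Algorithm.** A *Borůvka step* adds to a spanning forest the shortest edge leaving each component. With distinct distances, these edges all belong to the MST. Each step at least halves the number of components, so at most $\log_2N$ steps lead from the empty forest to the MST.

**Cover Trees.** Beygelzimer, Kakade and Langford [1] introduced cover trees and analyzed them with the expansion constant of Karger and Ruhl [9]. Following an observation of Curtin, Elkin and Kurlin [6] refuted a step that bounds the number of iterations through the depth of the tree. This step appears in [1] and in later papers, including [10]. They then gave corrected analyses of tree construction and single-query search [7].

**Later Runtime Bounds.** Curtin, Lee, March and Ram [4] bound dual-tree traversals using an additional parameter, the imbalance of the tree. Elkin [5, Chapter 4] gives two counterexamples to the analysis in [10], one on the recursion count and one concerning $c_l$. He proves a weaker bound for a single-tree algorithm, depending on the aspect ratio and on the ratio of the longest to the shortest MST edge. Quadros and Cançado [11] also note the gap, and analyze a different algorithm on random points in two and three dimensions. None of these results gives (1).

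**Borrowed Ideas.** Lemma 5.2 is the packing argument of [1], as used in [10]. Our correctness proof and the split into near and far cases adapt those of [10]. Bounding a ball around a query by comparison with a smaller one is familiar from nearest neighbor search [1, 7]. Charging a pair of nodes by packing at a parent's scale comes from the analysis of well-separated pair decompositions [2, 8]. Our additions are Lemma 5.3 and its combination with this charging argument.

## 3. PROPERTIES OF THE DATA

We recall the parameters used in [10]. Write $B(p,\rho)=\{x\in S:d(p,x)\le\rho\}$.

**Definition 1.** The *expansion constant* is the least $c\ge2$ with $|B(p,2\rho)|\le c\,|B(p,\rho)|$ for all $p\in S$ and $\rho>0$.

**Definition 2.** The *Borůvka clustering* $D_k$ is the partition of $S$ into components after $k-1$ Borůvka steps from the empty forest.

**Definition 3.** The *cluster expansion constant* is the least $c_p$ such that, for all $k$, $q\in S$ and $\rho>0$, the ball $B(q,2\rho)$ meets at most $c_p$ times as many clusters of $D_k$ as $B(q,\rho)$ does.

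We need only the obvious inequality $c_p\ge1$. For $S_1,S_2\subseteq S$, let $P(S_1,S_2,\rho)$ be the number of pairs $(x,y)\in S_1\times S_2$ with $d(x,y)\le\rho$.

**Definition 4.** The *linkage expansion constant* is the least $c_l$ with

$$P(S_1,S_2,2\rho)\le c_l\,P(S_1,S_2,\rho)$$

whenever $S_1,S_2$ are subsets of two different clusters of the same $D_k$ and $P(S_1,S_2,\rho)>0$.

**Conventions.** The wording in [10] does not exclude $P(S_1,S_2,\rho)=0$, although no finite $c_l$ exists without that exclusion. It also allows centers outside $S$ in Definition 1. Imposing the inequalities in more cases can only increase the constants, so our upper bounds hold under those readings as well.

## 4. DUAL-TREE BORŮVKA ALGORITHM

**The Cover Tree.** An *implicit* cover tree consists of sets $T_k\subseteq S$ for $k\in\mathbb Z$. The set $T_k$ is a single point for large $k$ and all of $S$ for small $k$, and three conditions hold.

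1. *Nesting:* $T_k\subseteq T_{k-1}$.
2. *Covering:* each point of $T_{k-1}$ has a parent in $T_k$ within distance $2^k$. A point of $T_k$ is its own parent.
3. *Separation:* distinct points of $T_k$ are more than $2^k$ apart.

The algorithm runs on the *explicit* tree, obtained by merging every only child with its parent. A node $v$ is then a chain of copies of one point, and in distances and connectivity tests $v$ stands for that point. Its level $\ell(v)$ is the level at which the chain branches, or $-\infty$ for a leaf. We put $2^{-\infty}=0$. There are $N$ leaves and every other node has at least two children, so there are fewer than $2N$ nodes.

Let $L(v)$ be the set of points at the leaves of the subtree of $v$. It includes the point of $v$. Summing the covering distances gives

$$d(v,x)\le2^{\ell(v)+1}\qquad\text{for }x\in L(v).\tag{3}$$

Let $\ell^+(v)$ be the level of the parent of $v$, or $+\infty$ for the root, and put

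$$V_i=\{v:\ell(v)<i\le\ell^+(v)\}.$$

These are the nodes whose chains pass through level $i-1$. Hence distinct nodes of $V_i$ are more than $2^{i-1}$ apart. By (3), each $v\in V_i$ has $L(v)\subseteq B(v,2^i)$.

**Notation.** During a Borůvka step the components are fixed, and there are at least two of them.

- $C_p$ is the component of $p$, and $p\sim x$ means $C_p=C_x$.
- $n(p)$ is the nearest point to $p$ outside $C_p$, and $\delta(p)=d(p,n(p))$. These appear only in the analysis.
- $e(C)$ is the candidate edge of component $C$, and $u(C)$ is its distance bound, written $d(C)$ in [10].

**The Algorithm.** Components are kept in a disjoint-set structure. UpdateTree sets every $u(C)$ to $\infty$. In one bottom-up pass, it also marks each node $v$ for which $L(v)$ lies in a single component. The test in line 7 below then asks whether $q$ and $r$ are both marked and $q\sim r$.

**Algorithm 1.** DualTreeBoruvka

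```
build a cover tree on S;  E ← ∅
while |E| < N − 1:
    UpdateTree
    FindComponentNeighbors(root, {root})
    add the edges e(C) to E and merge the components they join
```

**Algorithm 2.** FindComponentNeighbors(query node $q$, set $R$ of reference nodes)

```
 1  j ← ℓ(q);  i ← max{ℓ(r) : r ∈ R}       (i = −∞ if R is empty)
 2  if i = −∞:                              // base case
 3      for all p ∈ L(q) and r ∈ R with p ≁ r:
 4          if d(p,r) ≤ u(C_p):  u(C_p) ← d(p,r);  e(C_p) ← (p,r)
 5  else if j < i:                          // reference descent at level i
 6      R′ ← R, with each node of level i replaced by its children
 7      delete from R′ each r with L(q) ∪ L(r) inside one component
 8      u(C_q) ← min{ u(C_q),
                      d(q,r) + 2^i  for r ∈ R′ with r ∼ q,
                      d(q,r)        for r ∈ R′ with r ≁ q }
 9      R″ ← { r ∈ R′ : d(q,r) ≤ u(C_q) + 2^i + 2^(j+2) }
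10      FindComponentNeighbors(q, R″)
11  else:                                   // query descent
12      for each child q′ of q:  FindComponentNeighbors(q′, R)
```

This is Algorithm 3 of [10], written for the explicit tree in the standard way (compare [4, Algorithm 1]). The implicit description would use $j=i-1$ in line 9. Our proofs cover that choice too, since they use only $\ell(q)\le j\le i-1$ there.

Our one correction is the sign $\le$ in line 4, where [10] prints $<$. Line 8 can lower $u(C)$ to its final value without recording an edge, and a strict test would then never record one. The correction changes neither the values of $u$ nor the calls made.

Each descent expands only nodes of the highest level among $q$ and $R$, and this highest level never increases along the recursion. So the parent of any current node has level at least the current highest level. Consequently,

$$\text{in a reference descent at level } i,\qquad q\in V_i\ \text{ and }\ R'\subseteq V_i.\tag{4}$$

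One invariant gives both correctness and the pruning estimate of Section 5.

**Lemma 4.1.** *At the start of every call $(q,R)$, each $p\in L(q)$ satisfies*

$$n(p)\in L(r)\ \text{ for some } r\in R,\qquad\text{or}\qquad u(C_p)<\delta(p).$$

*In a reference descent, the same holds for $R'$ after line 7.*

*Proof.* The first alternative holds in the initial call. The second persists once it holds, because $u$ never increases. Query descents and line 6 preserve the first alternative. So does line 7, because $p\not\sim n(p)$.

Suppose that line 9 discards a node $r$ with $n(p)\in L(r)$. By (3) and (4),

$$\delta(p)\ge d(q,r)-2^{j+1}-2^i>u(C_q)+2^{j+1}.$$

Then $d(p,q)\le2^{j+1}<\delta(p)$, so $p\sim q$. Hence $u(C_p)=u(C_q)<\delta(p)$. ∎

**Theorem 4.2.** *When FindComponentNeighbors(root, {root}) returns, $e(C)$ is the shortest edge leaving $C$, for every component $C$.*

*Proof.* Let $(p,n(p))$ be that edge, with $p\in C$. We claim that $u(C)\ge\delta(p)$ at all times. The values proposed for $u(C)$ in line 4, and in line 8 when $r\not\sim q$, are lengths of edges leaving $C$. When $r\sim q$ in line 8, the set $L(q)\cup L(r)$ contains a point outside $C_q$ by line 7. By (4), that point is within $d(q,r)+2^i$ of $q$. This proves the claim.

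By Lemma 4.1, the base case whose query contains $p$ therefore has the leaf $n(p)$ in its reference set, and line 4 records $(p,n(p))$. Every other edge leaving $C$ is longer, so none replaces it. ∎

Thus Algorithm 1 performs Borůvka steps, and its components are the clusters of Definition 2.

## 5. RUNTIME ANALYSIS

Put $M=\max\{c^6,\,c^4c_l\}$.

**Theorem 5.1.** *Let $S$ be a set of $N\ge2$ points with distinct pairwise distances in a metric space, and let $c,c_p,c_l$ be as in Section 3. DualTreeBoruvka on a cover tree (Algorithms 1 and 2) computes the MST of $S$ in time*

$$O\big(M^2N\log N\,\alpha(N)\big)=O\big(\max\{c^{12},c^8c_l^2\}\,N\log N\,\alpha(N)\big).$$

*In particular, it satisfies the bound (1).*

*Proof.* We use two published results.

- A cover tree on $S$ can be built in time $O(c^{10}N\log N)$ [7, Corollary 3.10 and Lemma 1.5]. That construction records the highest level and the parent of each point. Sorting the children of each point by level gives the explicit tree in $O(N\log N)$ further time.
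- With union by rank and path compression, $m\ge N$ disjoint-set operations on $N$ elements take time $O(m\,\alpha(N))$ [12], [3, Section 21.4].

By Theorem 4.2, the MST is found in at most $\log_2N$ steps. In each step, UpdateTree and the merging of components use $O(N)$ operations, counting a disjoint-set operation as one. The traversal uses $O(M^2N)$ operations by Theorem 5.4 below. Since $c^{10}\le M^2$, the stated bound follows. Finally, $c\ge2$ and $c_p\ge1$ give $M^2\le c^{10}\max\{c^6,c_p^2c_l^2\}$. ∎

The bound on the traversal rests on two estimates.

**Lemma 5.2.** (Packing Bound) *For every $p\in S$ and integer $i$, at most $c^6$ nodes of $V_i$ lie within distance $7\cdot2^i$ of $p$.*

*Proof.* Suppose there are $m\ge1$ such nodes. The balls of radius $2^{i-2}$ around them are disjoint. Let $v$ be the center of one with the fewest points. All $m$ balls lie in $B(v,2^{i+4})$, because $14+\frac14\le16$. Hence

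$$m\,|B(v,2^{i-2})|\le|B(v,2^{i+4})|\le c^6\,|B(v,2^{i-2})|.\qquad∎$$

**Lemma 5.3.** (Ball Bound) *In every Borůvka step, $|B(p,4\delta(p))|\le c^4c_l$ for all $p\in S$.*

*Proof.* Write $\delta=\delta(p)$. Take $S_1=B(p,\delta/4)$, which lies in $C_p$, and $S_2=\{n(p)\}$, which lies in another cluster. All distances between $S_1$ and $S_2$ are in $[3\delta/4,\,5\delta/4]$. Let $\rho$ be the least of them. Then $P(S_1,S_2,2\rho)=|S_1|$, while $P(S_1,S_2,\rho)=1$ because distances are distinct. So $|B(p,\delta/4)|\le c_l$. Now double the radius four times. ∎

**Theorem 5.4.** *Under the assumptions of Theorem 5.1, on any cover tree and in any Borůvka step, FindComponentNeighbors(root, {root}) uses $O(M^2N)$ operations.*

*Proof.* We first locate the nodes that survive pruning. We then count the pairs of nodes that occur and charge the work to them.

*Bounding $|R|$.* Consider a reference descent at level $i$ with query $q$, and apply Lemma 4.1 to the point of $q$. After line 7, either $u(C_q)<\delta(q)$, or some $r\in R'$ has $n(q)\in L(r)$ and hence $d(q,r)\le\delta(q)+2^i$. In both cases, line 8 leaves $u(C_q)\le\delta(q)+2\cdot2^i$. Since $j\le i-1$, line 9 gives

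$$d(q,r)\le\delta(q)+5\cdot2^i\qquad\text{for all } r\in R''.\tag{5}$$

Let $F(q)$ be the set of nodes $r$ with $L(r)\subseteq B(q,4\delta(q))$. These nodes form a union of full subtrees, with at most $M$ leaves in total by Lemma 5.3. Every internal node branches, so $|F(q)|\le2M$. There are two kinds of reference descent.

- *Near:* $\delta(q)\le2\cdot2^i$. By (5), every $r\in R''$ has $d(q,r)\le7\cdot2^i$. So $|R''|\le M$ by (4) and Lemma 5.2.
- *Far:* $\delta(q)>2\cdot2^i$. By (4) and (5), every $r\in R''$ has $L(r)\subseteq B(q,\delta(q)+6\cdot2^i)\subseteq B(q,4\delta(q))$. So $R''\subseteq F(q)$.

Query descents leave $R$ unchanged, so $|R|\le2M$ in every call.

*Counting Pairs.* Say that a pair of nodes $(q,r)$ *occurs* if some call $(q,R)$ has $r\in R$. The calls with a given query node $q$ form one sequence, in which each call after the first is made by line 10 of its predecessor. Classify an occurring pair by the earliest call in this sequence whose reference set contains $r$.

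1. *It is the first call of the sequence.* For each $q$ there are at most $2M$ such $r$, by the bound on $|R|$.
2. *It is made by a far descent.* Then $r\in F(q)$, so for each $q$ there are at most $2M$ such $r$.
3. *It is made by a near descent, at level $i$.* Since $r$ is new, line 6 has just produced it as a child. Thus $i=\ell^+(r)$ is determined by $r$ alone. Moreover, $q\in V_i$ and $d(q,r)\le7\cdot2^i$. By Lemma 5.2, for each $r$ there are at most $M$ such $q$.

There are fewer than $2N$ nodes, so at most $10MN$ pairs occur.

*Reference Descents.* The children of a node of level $i$ belong to $V_i$ and lie within $2^i$ of it, so there are at most $M$ of them by Lemma 5.2. A descent that expands $t\ge1$ nodes therefore costs $O(|R|+tM)=O(tM)$. Charge $O(M)$ to the pair $(q,r)$ for each expanded node $r$. No pair is charged twice, because $i$ strictly decreases along the calls with query $q$. The total is $O(M^2N)$.

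*Query Descents and Base Cases.* Each node is passed as a query in line 12 at most once, at cost $O(M)$ even if $R$ is copied. A base case costs $O(M\,|L(q)|)$, and the sets $L(q)$ of the base cases partition $S$. Together these contribute $O(MN)$. ∎

## 6. CONCLUSION

For metric data with distinct pairwise distances, the runtime bound of March, Ram and Gray follows from a packing bound, a ball bound and a count of node pairs. The resulting estimate has smaller powers of $c$ and no dependence on $c_p$.

The factor $\alpha(N)$ comes only from the disjoint-set structure. If UpdateTree instead labels the points by an $O(N)$ search of the current forest, every connectivity test takes constant time, and the same proof gives $O(M^2N\log N)$.

Like (1), our bound is near-linear only when the parameters are small, and this is a real restriction on $c_l$ (see also [5, Section 4.3]). The proof of Lemma 5.3 shows that $c_l\ge|B(p,\delta(p)/4)|$, so one large, well-isolated cluster already makes $c_l$ large.
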